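# Over-Relaxed Gradient Tracking Attains the Optimal Linear-Speedup Rate in Fog Learning Networks with Mobile Subnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-decentralized federated learning (SD-FL) combines device-to-device (D2D) gossip inside subnets with a server that samples a few clients. The SD-GT algorithm of Chen, Wang and Brinton converges in this architecture without any bound on data heterogeneity. It requires fixed subnets, and its non-convex rate carries the factor $1/(p^2q)$, where $p$ is the sampling rate and $q$ is the mixing rate. We develop over-relaxed gradient tracking (OR-GT), which allows clients to change subnets at every D2D step and links to fail at random. For $n$ clients, subnets of size at least $m$, and $T$ rounds of $K$ steps, its non-convex rate is
$$O\Big(\sqrt{\frac{L\Delta\sigma^2}{nKT}}+\frac{\chi L\Delta}{T}\Big),\qquad \chi=1+\frac1{pm}+\frac{\ln(1+Kq/p)}{Kq}.$$
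This improves the SD-GT rate even for fixed subnets. With momentum, OR-GT obtains accelerated convex and strongly convex rates. In all three cases, we prove that no zero-respecting algorithm with linear speedup can improve the order of $\chi$ over this class of networks. When the server samples few clients, the non-convex rate is minimax optimal among zero-respecting algorithms at every noise level, up to absolute constants.

## I. Introduction

In federated learning (FL), $n$ clients cooperate to solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where only client $i$ can compute stochastic gradients of $f_i$. The local losses may differ arbitrarily, and device-server (DS) communication is usually the scarce resource.

### A. Semi-Decentralized FL

SD-FL saves DS communication by letting nearby clients gossip within subnets [2]. A round consists of $K$ gradient and gossip steps, after which the server contacts a sample of clients. Chen, Wang and Brinton [1] removed heterogeneity assumptions from SD-FL by tracking gradients both within and between subnets. Their main result [1, Theorem 1 and Corollary 1] bounds the mean squared gradient norm of SD-GT by
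$$O\Big(\sqrt{\frac{L\Delta\sigma^2}{nKT}}+\Big(\frac{L\Delta\sigma}{p^2q\sqrt K\,T}\Big)^{2/3}+\frac{L\Delta}{p^2qT}\Big).\tag{2}$$
Here $L$ is the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance, and $q$ the worst subnet mixing rate. We write $p$ for the smallest fraction sampled from a subnet. The parameter called $p$ in [1] is within a factor of two of ours. The first term of (2) is the *linear speedup* term, which reflects full use of $nKT$ gradient samples.

### B. The Subnet-Mobility Problem

The tracking variables of SD-GT are tied to the average gradient of each subnet. When a client migrates, these averages jump by an amount that depends on heterogeneity. Migration and frequent link interruptions are left open in [1, Appendix D]. The bound (2) also suggests that extra D2D steps do nothing to offset sparse sampling, since its last term does not improve with $K$. This leads to our question:

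> ***What is the true price of sparse sampling and slow mixing in SD-FL, and does it increase when clients move between subnets?***

Our approach uses no subnet averages. A sampled client applies the server's correction with an amplified weight, and gossip then dilutes the overshoot. This is stable once each client's value has spread over enough other clients. It does not matter which clients those are.

### C. Outline and Summary of Contributions

- We introduce OR-GT, which sends one vector per gossip step and one per DS contact (Sec. III).
- For mobile subnets, we remove the middle term of (2) and replace $1/(p^2q)$ by
$$\chi=1+\frac1{pm}+\frac{\ln(1+Kq/p)}{Kq}.\tag{3}$$
For $q=0$, the last term is read as $1/p$. We always have $\chi\le3/p$. Moreover, $\chi\le4$ whenever $pm\ge1$ and $Kq\ge\ln(1/p)$ (Theorem 1).
- We obtain accelerated convex and strongly convex rates with the same $\chi$ and no additional logarithms (Theorems 2 and 3).
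- We prove matching lower bounds for zero-respecting algorithms (Theorems 4 and 5). The hard network has random links and fixed membership, so mobility adds no further worst-case cost.

## II. Related Works

### A. Communication Efficient Federated Learning

SCAFFOLD [5] handles heterogeneity and sampling on a star network, with a speedup proportional to the number of sampled clients. Ying et al. [6] use push-pull tracking under partial participation. Our estimator is unbiased and has a variance controlled by a contracting residual, as in DIANA [7]. Absorbing such a variance into the Bregman slack of an accelerated method is an established technique [8].

### B. Hierarchical Federated Learning

The SD-FL analyses [2], [9] assume bounded heterogeneity. PISCO [10] avoids this assumption, but its server step averages all clients. Fang et al. [11] avoid it using edge servers with fixed groups. Mobility has been analyzed with edge servers and heterogeneity-dependent bounds [12], [13]. To our knowledge, (2) is the best previous heterogeneity-free rate with linear speedup for gossiping subnets and a sampling server.

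### C. Gradient Tracking and Gossip

Gradient tracking [14] with mini-batches and repeated gossip gives near-optimal serverless non-convex rates [15], [16]. Accelerated convex methods appear in [17], [18]. These results need the whole network to mix, whereas ours may be permanently disconnected. We borrow mixing in expectation from [19].

The closest precursor of our over-relaxation step is due to Narayanan [3], [4]. He accelerates averaging through large non-convex affine updates between representatives of fixed clusters, with local averaging in between. We show that random sampling makes this mechanism work without persistent clusters or local consensus. The spread of a gossiped value that we use is related to the effective number of neighbors of [20].

## III. Proposed Method

We describe the network (Sec. III-A), the algorithm (Sec. III-B), and two special cases (Sec. III-C).

### A. Network Model and Timescales

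Each round $t=1,\dots,T$ contains $K$ *slots*. In slot $\ell$, every client may compute one stochastic gradient, and the clients may then perform one gossip step $V\mapsto W_\ell V$. Row $i$ of $V\in\mathbb R^{n\times d}$ is stored at client $i$. The matrix $W_\ell$ is nonnegative and doubly stochastic, and need not be symmetric. We write $\bar V=V^\top\mathbf 1/n$. Matrix norms are Frobenius norms.

At the end of round $t$, the server contacts a random set $\mathcal S_t$. The sampling weight
$$a^t_i=\mathbb 1\{i\in\mathcal S_t\}/\Pr(i\in\mathcal S_t)$$
is known to both ends of a contact.

### B. Learning Model

Fix an integer $r$. OR-GT uses two routines, each lasting $3r$ rounds:

1. For $r$ rounds, the clients gossip their input $V$ and obtain $U=PV$.
2. For $r$ rounds, gossip pauses and the server samples. Let $a$ be the average of the $r$ vectors $a^t$. At the end, each client modifies its row $u_i$ as specified below.
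3. For $r$ rounds, the clients gossip again, which applies a matrix $P'$.

Define $M=P'(I-\operatorname{diag}(a))P$.

**Pull.** Sampled clients upload $u_i$, and client $i$ keeps $(1-a_i)u_i$. The clients finish with $MV$. Since gossip preserves averages, the server obtains
$$\frac1n\sum_i a_iu_i=\bar V-\overline{MV}.$$

**Push.** The server sends a vector $x$ to the sampled clients, and client $i$ keeps $u_i-a_i(u_i-x)$. The clients finish with $\mathbf 1x^\top+M(V-\mathbf 1x^\top)$.

The coefficient $a_i$ can be far larger than one. This is the over-relaxation.

> **Algorithm 1: OR-GT**
>
> **Constants:** common initial model $x_0$, step sizes $\gamma_k$, momenta $\beta_k\in[0,1]$.
>
> **Initialization:** Set $y_1=x_0$ and $X_0=Y_1=\mathbf 1x_0^\top$. Each client averages $Kr$ stochastic gradients at $x_0$, forming $G_0$. Set $g_0=\bar G_0$ and $Z_0=0$.
>
> **For** epochs $k=1,2,\dots$:
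>
> 1. Client $i$ averages $Kr$ stochastic gradients at its row $y_{k,i}$ of $Y_k$, forming $G_k$.
> 2. Run Pull on $V_k=Z_{k-1}+G_k-G_{k-1}$. The clients keep $Z_k=M_kV_k$, and the server sets $g_k=g_{k-1}+\bar V_k-\bar Z_k$.
> 3. The server sets $x_k=y_k-\gamma_kg_k$ and $y_{k+1}=x_k+\beta_k(x_k-x_{k-1})$.
> 4. Run Push on $Y_k$ with $x_k$, giving $X_k=\mathbf 1x_k^\top+M'_k(Y_k-\mathbf 1x_k^\top)$.
> 5. The clients set $Y_{k+1}=X_k+\beta_k(X_k-X_{k-1})$.

Initialization takes $r$ rounds and an epoch takes $7r$. Like SD-GT, the algorithm uses one exact network-wide average at initialization. Corollary 1 removes this requirement.

### C. Connection with Existing Methods

**Case 1: Full participation.** Here $a=\mathbf 1$ and $M=0$. OR-GT becomes mini-batch SGD, or Nesterov's method [21] if momentum is used.

**Case 2: No D2D links.** Here $P=P'=I$. Pull becomes a DIANA-type estimator [7] with control variates $G_k-Z_k$.

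## IV. Analysis and Optimality

We state the assumptions (Sec. IV-A), the results (Sec. IV-B), and the main lemmas (Sec. IV-C). Complete proofs are in the appendices.

### A. Convergence Analysis Assumptions

All matrices $W_\ell$, weight vectors $a^t$, and data samples are mutually independent.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Mixing in mobile subnets).** For every slot $\ell$, there is a partition of the clients into subnets of size at least $m$. Let $J_\ell$ be the matrix that averages within these subnets. For some $q\in[0,1]$ and all $\ell$,
$$\mathbb E[W_\ell^\top W_\ell]\preceq(1-q)I+qJ_\ell,\qquad \mathbb E[W_\ell W_\ell^\top]\preceq(1-q)I+qJ_\ell .$$

**Assumption 3 (Bounded variance).** Stochastic gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 4 (Sampling).** For some $p\in(0,1]$, we have $\mathbb Ea^t=\mathbf 1$ and $\operatorname{Cov}(a^t)\preceq I/p$.

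Successive partitions may be unrelated. Temporally correlated mobility is covered whenever the assumptions hold conditionally on the clients' trajectories.

These assumptions include the setting of [1]. There, subnet $s$ is fixed, has $m_s$ clients, and has a matrix with $\|W_s-J_s\|_{\rm op}^2\le1-q$. Assumption 2 follows from $W_s^\top W_s=(W_s-J_s)^\top(W_s-J_s)+J_s$ and its analogue for $W_sW_s^\top$. Drawing $h_s\ge1$ of $m_s\ge2$ clients uniformly gives the covariance
$$\frac{m_s}{h_s}\cdot\frac{m_s-h_s}{m_s-1}(I-J_s)\preceq\frac{m_s}{h_s}I.$$
Assumption 4 also holds if the server ignores subnets and draws $pn$ clients uniformly, or draws each client independently with probability $p$.

### B. Convergence Analysis Results

For the upper bounds, set
$$r=\lceil512\chi\rceil,\qquad N=\lfloor T/(8r)\rfloor,\qquad \nu^2=\sigma^2/(nKr).$$
Initialization and $N$ epochs fit within $T$ rounds. If a schedule contains no epoch, the output is $x_0$. All constants hidden in the upper bounds are absolute.

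**Theorem 1 (Non-convex).** *Under Assumptions 1–4, take $\beta_k=0$ and $\gamma_k=\min\{1/(8L),\sqrt{\Delta/(4LN\nu^2)}\}$. Let $\hat x$ be uniform on $x_0,\dots,x_{N-1}$. Then*
$$\mathbb E\|\nabla f(\hat x)\|^2=O\Big(\sqrt{\frac{L\Delta\sigma^2}{nKT}}+\frac{\chi L\Delta}{T}\Big).\tag{4}$$

This guarantee concerns a model that the server actually holds. In contrast, (2) is stated for the expectation of the server's model over the sampling.

For convex losses, define a *stage* of length $N'$ to be $N'$ epochs with a constant step size. Its $k$-th epoch uses momentum $(k-1)/(k+2)$, except that the last uses momentum zero. Let $x^\star$ minimize $f$.

**Theorem 2 (Convex).** *Under Assumptions 1–4, let every $f_i$ be convex and $\|x_0-x^\star\|\le R$. One stage of length $N$ with step size $\min\{1/(8L),R/(\nu N^{3/2})\}$ gives*
$$\mathbb Ef(x_N)-f(x^\star)=O\Big(\frac{\sigma R}{\sqrt{nKT}}+\frac{\chi^2LR^2}{T^2}\Big).\tag{5}$$

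The next schedule uses restarts in the manner of Ghadimi and Lan [22].

**Theorem 3 (Strongly convex).** *Under Assumptions 1–4, let every $f_i$ be convex and let $f$ be $\mu$-strongly convex. Put $\kappa=L/\mu$, $N_0=\lceil12\sqrt\kappa\rceil$ and $Q=\lfloor N/(2N_0)\rfloor$. Run stages $j=1,\dots,Q$ with lengths $N_j=N_0+\lfloor2^{j-Q-2}N\rfloor$ and step sizes $16/(\mu(N_j+1)^2)$. For an absolute constant $C$, the last model $\hat x$ satisfies*
$$\mathbb Ef(\hat x)-f(x^\star)\le C\Big(\frac{\sigma^2}{\mu nKT}+\Delta\exp\Big(-\frac{T}{C\chi\sqrt\kappa}\Big)\Big).\tag{6}$$

**Corollary 1 (No initial average).** *Start instead from $g=0$ and $Z=G_0$. Apply Pull to $Z$ a total of $\lfloor T/(6r)\rfloor$ times, adding the collected vectors to $g$. Use the results as $g_0,Z_0$ and run with horizon $T/2$. With $\zeta^2=\frac1n\sum_i\|\nabla f_i(x_0)\|^2$, the bound (4) holds with the extra term $256^{-\lfloor T/(6r)\rfloor}\zeta^2$. The bounds (5) and (6) hold with this term divided by $L$.*

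**Corollary 2 (Other network constants).**

*(a) Suppose the matrices are deterministic with diagonal entries at least $\omega>0$. Suppose each current subnet has at least $m$ clients and is connected by links of weight at least $\omega$. Then Theorems 1–3 hold with $\chi=1+1/(pm)+(\omega^2p^2K)^{-1/3}$.*

*(b) In the setting of [1], the term $1/(pm)$ can be deleted from (3), even if the subnet sizes differ.*

We next turn to optimality. An algorithm is *zero-respecting* [23] if it starts at $0$ and each party uses only coordinates that were nonzero in its earlier gradients or received messages. This class contains SD-GT and OR-GT. We allow arbitrarily long messages, and one free network-wide exchange at a prescribed round boundary.

The hard network has $n=Sm$ clients in $S$ fixed subnets of size $m$, and $q\le1/2$. Independently in each slot,
$$W_\ell=\begin{cases}(I+\Pi_\ell)/2&\text{with probability }2q,\\ I&\text{otherwise,}\end{cases}\tag{7}$$
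where $\Pi_\ell$ permutes each subnet uniformly at random. Future links are unknown to the algorithm. Since $\mathbb E\Pi_\ell=J_\ell$, Assumption 2 holds with equality.

**Theorem 4 (Optimality under linear speedup).** *For every $C\ge1$ there are $c,S_0>0$, depending only on $C$, with the following property. Consider (7) with $S\ge S_0$ and $T\ge\chi$. Let the server select clients by any adaptive rule that makes at most $pn$ contacts per round in conditional expectation. Suppose a zero-respecting algorithm guarantees one of (4), (5), (6) on the whole corresponding problem class, with constant $C$ and a number $\chi'$ in place of $\chi$. Then $\chi'\ge c\chi$.*

**Theorem 5 (Minimax rate under sparse sampling).** *Consider (7) with $S\ge2$ and $T\ge\chi$. Let the server draw $pm\in\mathbb N$ clients uniformly from each subnet, and suppose $pn\le Kq\,n^{1/3}$. For all $L,\Delta>0$ and $\sigma\ge0$, with unrestricted dimension, the minimax value of $\mathbb E\|\nabla f(\hat x)\|^2$ over zero-respecting algorithms is*
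$$\Theta\Big(\min\Big\{L\Delta,\ \sqrt{\frac{L\Delta\sigma^2}{nKT}}+\frac{\chi L\Delta}{T}\Big\}\Big).$$

These are worst-case statements over Assumption 2, and particular networks may allow faster rates. Outside the range of Theorem 5, an algorithm that gives up linear speedup may be faster when the noise is small.

### C. Proof Sketch and Key Intermediate Results

The network enters the upper bounds only through the following lemma. Put $\lambda=1/256$.

**Lemma 1 (Over-relaxation lemma).** *We have $\mathbb EM=0$. For every $v\in\mathbb R^n$,*
$$\mathbb E\|Mv\|^2\le\lambda\|v\|^2,\qquad\mathbb E\|M^\top v\|^2\le\lambda\|v\|^2 .$$

The zero mean makes $g_k$ unbiased. The first contraction controls drift. The second preserves the factor $1/n$ in the noise variance, which is why the middle term of (2) disappears.

Set $Y_0=X_0$ and $\beta_0=0$. Write $G_k=F_k+\Xi_k$, where $F_k$ has rows $\nabla f_i(y_{k,i})$. Unrolling Step 2 gives
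$$Z_k=\sum_{j=0}^kM_k\cdots M_j(G_j-G_{j-1}),\qquad g_k=\bar G_k-\bar Z_k,\tag{8}$$
with $G_{-1}=F_{-1}=\Xi_{-1}=0$. Here $M_0=0$, except in Corollary 1, where $M_0$ is the product of the initial Pull matrices. Split $Z_k=Z_k^F+Z_k^\Xi$ by linearity, and define
$$s_k=\mathbb E\|\bar F_k\|^2,\quad v_k=\mathbb E\|g_k-\bar F_k\|^2,\quad \delta_k=\tfrac1n\mathbb E\|Y_k-\mathbf 1x_k^\top\|^2,\quad \varrho_k=\tfrac1n\mathbb E\|Z^F_k\|^2 .$$
These are finite by induction. We also use the affine model
$$\phi_k(x)=\frac1n\sum_i\big[f_i(y_{k,i})+\langle\nabla f_i(y_{k,i}),x-y_{k,i}\rangle\big].$$
Let $B_k=\mathbb E[f(x_{k-1})-\phi_k(x_{k-1})]$ if $\beta_{k-1}>0$, and let $B_k=0$ otherwise. Call positive weights $w_k$ *admissible* if $w_{k+1}\le3w_k$. Unmarked sums run over all epochs.

**Lemma 2 (Deviation and tracking lemma).** *Suppose all $\beta_k$ vanish or all $f_i$ are convex. Given the history before epoch $k$, the mean of $g_k$ is $\bar F_k$. For admissible weights,*
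$$v_k\le2\nu^2+2\varrho_k,\tag{9}$$
$$\sum w_k\delta_k\le4\sum w_k\gamma_k^2(s_k+v_k),\tag{10}$$
$$\sum w_k\varrho_k\le\frac18\Big(w_1\varrho_0+\sum w_k(LB_k+L^2\delta_k)\Big).\tag{11}$$

**Lemma 3 (Descent lemma for convex losses).** *Let all $f_i$ be convex and $\gamma_k\le1/(8L)$. Define*
$$\mathcal E_k=\mathbb Ef(x_k)-f(x^\star),\qquad \Gamma_k=\frac{\gamma_k}2(v_k-s_k)+\frac L2\delta_k-\frac12B_k.$$
*For a stage with step size $\gamma$, reindexed as epochs $1,\dots,N'$,*
$$\mathcal E_{N'}\le\frac{2\,\mathbb E\|x_0-x^\star\|^2}{\gamma(N'+1)^2}+\sum_{k=1}^{N'}\Big(\frac{k+1}{N'+1}\Big)^2\Gamma_k.\tag{12}$$
*Over the whole run, admissible weights satisfy*
$$\sum w_k\Gamma_k\le3\nu^2\sum w_k\gamma_k+w_1\varrho_0/L.\tag{13}$$

Theorems 1–3 follow from constant, quadratic, and stagewise geometric weights, respectively. For the lower bounds, we show that the server's messages reach few clients within a small multiple of $\chi$ rounds. An algorithm then discovers only $O(1)$ coordinates of a chain function in that time.

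## V. Rate Comparisons with Related Works

The table lists the rounds sufficient for $\mathbb E\|\nabla f\|^2\le\varepsilon$ when $L=\Delta=1$, omitting initialization terms.

| Method | Rounds, up to constants | Network |
|---|---|---|
| SCAFFOLD [5] | $\frac{\sigma^2}{pnK\varepsilon^2}+\frac1{p^{2/3}\varepsilon}$ | star |
| SD-GT [1] | $\frac{\sigma^2}{nK\varepsilon^2}+\frac{\sigma}{p^2q\sqrt K\varepsilon^{3/2}}+\frac1{p^2q\varepsilon}$ | fixed subnets |
| OR-GT | $\frac{\sigma^2}{nK\varepsilon^2}+\frac\chi\varepsilon$ | mobile subnets, random links |

**Onset of linear speedup.** The first term of (2) dominates once $T\gtrsim n^3KL\Delta/(p^8q^4\sigma^2)$. For OR-GT, $T\gtrsim\chi^2nKL\Delta/\sigma^2$ suffices.

**Sparse subnets.** Consider rings of $m$ clients with weights $1/3$ and one sample per ring. Then $1/(p^2q)=\Theta(m^4)$. Corollary 2(a) gives $\chi=O(1+(m^2/K)^{1/3})$, even if the rings are rebuilt in every slot.

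**Convex losses.** With exact gradients, the largest step size in [1, Theorem 2] gives $O(\sqrt KLR^2/(p^2q^2T))$, compared with $O(\chi^2LR^2/T^2)$ here. The bound of [1, Theorem 3] needs at least order $\kappa p^{-2}\ln(1/\varepsilon)$ rounds for relative accuracy $\varepsilon$. Ours needs $O(\chi\sqrt\kappa\ln(1/\varepsilon))$.

## VI. Conclusion

Over-relaxation extends heterogeneity-free SD-FL to mobile subnets and reduces the network factor from $1/(p^2q)$ to $\chi$. This factor is worst-case optimal among zero-respecting methods with linear speedup. The study is theoretical, and its constants are not tuned. OR-GT needs an upper bound on $\chi$ and a network that does not react to the server's samples. Removing these requirements, and finding the small-noise minimax rate under dense sampling, remain open.

## References

[1] E. Chen, S. Wang, and C. G. Brinton, "A hierarchical gradient tracking algorithm for mitigating subnet-drift in fog learning networks," arXiv:2409.17430.

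[2] F. P.-C. Lin et al., "Semi-decentralized federated learning with cooperative D2D local model aggregations," *IEEE JSAC*, 2021.

[3] H. Narayanan, "Geographic gossip on geometric random graphs via affine combinations," arXiv:cs/0612012.

[4] H. Narayanan, "Distributed averaging in the presence of a sparse cut," arXiv:0803.3642.

[5] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[6] B. Ying, Z. Li, and H. Yang, "Exact and linear convergence for federated learning under arbitrary client participation is attainable," 2025.

[7] K. Mishchenko et al., "Distributed learning with compressed gradient differences," arXiv:1901.09269.

[8] Z. Li, D. Kovalev, X. Qian, and P. Richtárik, "Acceleration for compressed gradient descent in distributed and federated optimization," *ICML*, 2020.

[9] A. Rodio et al., "A unified convergence analysis for semi-decentralized learning: Sampled-to-sampled vs. sampled-to-all communication," arXiv:2511.11560.

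[10] H. Wang and Y. Chi, "Communication-efficient federated optimization over semi-decentralized networks," arXiv:2311.18787.

[11] W. Fang et al., "Hierarchical federated learning with multi-timescale gradient correction," arXiv:2409.18448.

[12] C. Feng et al., "Mobility-aware cluster federated learning in hierarchical wireless networks," arXiv:2108.09103.

[13] T. Chen et al., "Mobility accelerates learning: Convergence analysis on hierarchical federated learning in vehicular networks," arXiv:2401.09656.

[14] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE TSIPN*, 2016.

[15] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

[16] X. Huang and K. Yuan, "Optimal complexity in non-convex decentralized learning over time-varying networks," 2022.

[17] H. Li and Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization," *JMLR*, 2024.

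[18] N. Kluger, A. Attia, and T. Koren, "Near-optimal decentralized stochastic convex optimization over networks," arXiv:2606.04757.

[19] A. Koloskova et al., "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[20] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," *NeurIPS*, 2022.

[21] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[22] S. Ghadimi and G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II," *SIAM J. Optim.*, 2013.

[23] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[24] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," arXiv:1912.02365.

[25] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," *COLT*, 2021.

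[26] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[27] P. Diaconis and L. Saloff-Coste, "Nash inequalities for finite Markov chains," *J. Theoret. Probab.*, 1996.

## Appendix A: Proofs of the General Lemmas

### A. Proof of Lemma 1

The factors $P'$, $I-\operatorname{diag}(a)$ and $P$ are independent, and $\mathbb Ea=\mathbf 1$. Hence $\mathbb EM=0$.

For a probability vector $v$, summing over the subnets $\mathcal C$ of slot $\ell$ gives
$$v^\top J_\ell v=\sum_{\mathcal C}\frac{(\sum_{i\in\mathcal C}v_i)^2}{|\mathcal C|}\le\frac1m.$$
Thus $\mathbb E\|W_\ell v\|^2\le(1-q)\|v\|^2+q/m$, whatever the partition. Since $W_\ell v$ is again a probability vector, we can iterate from a basis vector $\mathbf e_i$:
$$\mathbb E\|P'\mathbf e_i\|^2\le e^{-Kqr}+1/m.\tag{14}$$

Now take any $v\in\mathbb R^n$ and let $u=Pv$. Double stochasticity gives $\|u\|\le\|v\|$. We have $Mv=P'\operatorname{diag}(u)(\mathbf 1-a)$ and $\operatorname{Cov}(a)\preceq I/(rp)$. By independence,
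$$\mathbb E\|Mv\|^2\le\frac{\mathbb E\|P'\operatorname{diag}(u)\|^2}{rp}\le\frac{\max_i\mathbb E\|P'\mathbf e_i\|^2}{rp}\,\|v\|^2.\tag{15}$$
The choice of $r$ gives $rpm\ge512$. With $b=Kq/p>0$, it also gives
$$rp\,e^{Kqr}\ge512\,\frac{(1+b)\ln(1+b)}{b}\ge512.$$
If $q=0$, then $rp\ge512$ directly. So the factor in (15) is at most $2/512=\lambda$.

The matrix $M^\top=P^\top(I-\operatorname{diag}(a))P'^\top$ has the same form. The second inequality of Assumption 2 therefore gives the same bound for it. ∎

### B. Proof of Lemma 2

**Mean and variance.** By (8), $g_k-\bar F_k=\bar\Xi_k-\bar Z_k$. The matrix $M_k$ has mean zero and is independent of everything computed before it. So both terms have conditional mean zero, and they are orthogonal. Also $\mathbb E\|\bar\Xi_k\|^2\le\nu^2$.

For $j\le k$, let $c=M_j^\top\cdots M_k^\top\mathbf 1/n$. Lemma 1 gives $\mathbb E\|c\|^2\le\lambda^{k-j+1}/n$. For $j'\in\{j-1,j\}$, the vector $c$ is independent of $\Xi_{j'}$. The rows of $\Xi_{j'}$ are centered and uncorrelated, with second moments at most $\sigma^2/(Kr)$. Hence
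$$\mathbb E\|\Xi_{j'}^\top c\|^2\le\lambda^{k-j+1}\nu^2.$$
Minkowski's inequality applied to (8) gives
$$\big(\mathbb E\|\bar Z_k^\Xi\|^2\big)^{1/2}\le2\nu\sum_{i\ge1}16^{-i}=2\nu/15.$$
Since $\mathbb E\|\bar Z_k^F\|^2\le\varrho_k$, we obtain $v_k\le\nu^2+2(2\nu/15)^2+2\varrho_k$. This implies (9).

**Deviation.** Let $U_k=X_k-\mathbf 1x_k^\top$, with $U_0=U_{-1}=0$ and $\delta_0=\delta_{-1}=0$. Lemma 1 gives
$$\tfrac1n\mathbb E\|U_k\|^2\le\lambda\delta_k.\tag{16}$$
The server and the clients use the same momentum, so
$$Y_k-\mathbf 1x_k^\top=(1+\beta_{k-1})U_{k-1}-\beta_{k-1}U_{k-2}+\gamma_k\mathbf 1g_k^\top.$$
Since $\mathbb E\|g_k\|^2=s_k+v_k$,
$$\delta_k\le12\lambda\delta_{k-1}+3\lambda\delta_{k-2}+3\gamma_k^2(s_k+v_k).$$
Multiply by $w_k$ and sum. By admissibility, the first two terms contribute at most $63\lambda\sum w_k\delta_k\le\frac14\sum w_k\delta_k$. This proves (10).

**Tracking.** Let $A_k=\frac1n\sum_i\mathbb E\|\nabla f_i(y_{k,i})-\nabla f_i(x_{k-1})\|^2$. If $\beta_{k-1}=0$, then $Y_k=X_{k-1}$, and (16) gives $A_k\le\lambda L^2\delta_{k-1}$. Otherwise the $f_i$ are convex. The standard inequality [21, Theorem 2.1.5]
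$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L\big(f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\big)$$
then gives $A_k\le2LB_k$. In both cases,
$$\tfrac1n\mathbb E\|F_k-F_{k-1}\|^2\le2A_k+2L^2\delta_{k-1}\le4LB_k+3L^2\delta_{k-1}.$$
Applying Lemma 1 to $Z_k^F=M_k(Z^F_{k-1}+F_k-F_{k-1})$ yields
$$\varrho_k\le2\lambda\varrho_{k-1}+8\lambda LB_k+6\lambda L^2\delta_{k-1}.$$
Weighted summation gives
$$(1-6\lambda)\sum w_k\varrho_k\le2\lambda w_1\varrho_0+\sum w_k(8\lambda LB_k+18\lambda L^2\delta_k).$$
Since $18\lambda/(1-6\lambda)<1/8$, (11) follows. ∎

### C. Proof of Lemma 3

Within the stage, put $\tau_k=2/(k+1)$, $z_0=x_0$ and $z_k=x_{k-1}+(x_k-x_{k-1})/\tau_k$. The momentum preceding the stage is zero, so $y_1=x_0$. The momentum schedule then gives $y_k=(1-\tau_k)x_{k-1}+\tau_kz_{k-1}$ throughout the stage. For $u=(1-\tau_k)x_{k-1}+\tau_kx^\star$, we have
$$y_k-u=\tau_k(z_{k-1}-x^\star),\qquad x_k-u=\tau_k(z_k-x^\star).$$

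Smoothness gives $\mathbb Ef(x_k)\le\mathbb E\phi_k(x_k)+\frac L2\delta_k$. The gradient of $\phi_k$ is $\bar F_k$, which is the conditional mean of $g_k$. Expanding $x_k=y_k-\gamma g_k$ therefore gives
$$\mathbb E\phi_k(x_k)=\mathbb E\phi_k(u)+\frac{\mathbb E\|y_k-u\|^2-\mathbb E\|x_k-u\|^2}{2\gamma}+\frac\gamma2(v_k-s_k).$$
Convexity gives $\phi_k\le f$. Moreover, $\beta_{k-1}>0$ implies $k\ge3$ and $\tau_k\le1/2$. Hence
$$\mathbb E\phi_k(u)\le(1-\tau_k)\mathbb Ef(x_{k-1})+\tau_kf(x^\star)-B_k/2.$$
Combining these relations,
$$\mathcal E_k\le(1-\tau_k)\mathcal E_{k-1}+\frac{\tau_k^2}{2\gamma}\mathbb E\big[\|z_{k-1}-x^\star\|^2-\|z_k-x^\star\|^2\big]+\Gamma_k.$$
Divide by $\tau_k^2$ and sum. Since $\tau_1=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$ for $k\ge2$, we get (12).

For (13), define
$$\Sigma_s=\sum w_k\gamma_ks_k,\quad \Sigma_v=\sum w_k\gamma_kv_k,\quad \Sigma_\delta=\sum w_k\delta_k,\quad \Sigma_B=\sum w_kB_k,\quad \Sigma_\nu=\nu^2\sum w_k\gamma_k.$$
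With $\gamma_k\le1/(8L)$, Lemma 2 gives
$$L\Sigma_\delta\le\tfrac12(\Sigma_s+\Sigma_v),\qquad \Sigma_v\le2\Sigma_\nu+\tfrac1{32}(\Sigma_B+L\Sigma_\delta+w_1\varrho_0/L).$$
Substituting the first inequality into the second yields
$$\Sigma_v\le4\Sigma_\nu+\tfrac1{16}(\Sigma_B+\Sigma_s+w_1\varrho_0/L).$$
Therefore
$$\sum w_k\Gamma_k\le\tfrac34\Sigma_v-\tfrac14\Sigma_s-\tfrac12\Sigma_B\le3\Sigma_\nu+w_1\varrho_0/L.\qquad∎$$

## Appendix B: Proofs of Theorems 1–3 and the Corollaries

If $N=0$, then $T=O(\chi)$. The theorems then follow from $\|\nabla f(x_0)\|^2\le2L\Delta$, $\mathcal E_0\le LR^2/2$ and $\mathcal E_0\le\Delta$. Otherwise $N\ge T/(16r)$, so
$$1/N=O(\chi/T),\qquad \nu^2/N\le16\sigma^2/(nKT).\tag{17}$$
In the theorems, $\varrho_0=0$. We retain it for Corollary 1.

### A. Proof of Theorem 1

Here $y_k=x_{k-1}$, $Y_k=X_{k-1}$ and $B_k=0$. Smoothness and unbiasedness give
$$\mathbb Ef(x_k)\le\mathbb Ef(x_{k-1})-\gamma\,\mathbb E\langle\nabla f(x_{k-1}),\bar F_k\rangle+\frac{L\gamma^2}2(s_k+v_k).$$
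By (16), $\mathbb E\|\nabla f(x_{k-1})-\bar F_k\|^2\le\lambda L^2\delta_{k-1}$. Put $A=\sum(s_k+v_k)$. Apply $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$, sum over $k$, and use (10) with $w_k=1$:
$$\sum\mathbb E\|\nabla f(x_{k-1})\|^2\le\frac{2\Delta}\gamma-\sum s_k+(4\lambda L^2\gamma^2+L\gamma)A\le\frac{2\Delta}\gamma-\sum s_k+2L\gamma A.$$
Equations (9)–(11) give $\sum v_k\le2N\nu^2+\varrho_0/4+A/64$. Thus $A\le2\sum s_k+4N\nu^2+\varrho_0$. Since $4L\gamma\le1$,
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\gamma N}+8L\gamma\nu^2+\varrho_0\le\frac{16L\Delta}N+8\sqrt{\frac{L\Delta\nu^2}N}+\varrho_0.$$
Now apply (17). ∎

### B. Proof of Theorem 2

The weights $w_k=((k+1)/(N+1))^2$ are admissible and at most one. By (12) and (13),
$$\mathcal E_N\le\frac{2R^2}{\gamma N^2}+3N\gamma\nu^2+\frac{\varrho_0}L\le\frac{16LR^2}{N^2}+\frac{5R\nu}{\sqrt N}+\frac{\varrho_0}L.$$
Now apply (17). ∎

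### C. Proof of Theorem 3

The stage lengths sum to at most $N$. Strong convexity gives $\mathbb E\|x_k-x^\star\|^2\le2\mathcal E_k/\mu$. So the first term of (12) is at most one quarter of the gap at the start of the stage.

Give epoch $k$ of stage $j$ the weight $4^{j-Q}((k+1)/(N_j+1))^2$. Successive weights have ratio at most $9/4$ inside a stage and at most one between stages. They are therefore admissible. Chaining (12) over the stages and applying (13),
$$\mathbb Ef(\hat x)-f(x^\star)\le4^{-Q}\Delta+\frac{48\nu^2}\mu\sum_{j=1}^Q\frac{4^{j-Q}}{N_j+1}+\frac{\varrho_0}L\le4^{-Q}\Delta+\frac{384\nu^2}{\mu N}+\frac{\varrho_0}L.$$
The last step uses $N_j+1\ge2^{j-Q-2}N$. The bound is also valid when $Q=0$. Finally, use (17) and $Q=\lfloor T/(16rN_0)\rfloor$. ∎

### D. Proof of Corollary 1

The initial Pull calls take at most $T/2$ rounds and preserve $g+\bar Z=\bar G_0$. Thus (8) holds with $M_0$ equal to their product. If any epoch is run, this product is nonempty and satisfies Lemma 1. Moreover, $\varrho_0\le\lambda^{\lfloor T/(6r)\rfloor}\zeta^2$. Substitute this into the three bounds above. ∎

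### E. Proof of Corollary 2

It suffices to re-establish Lemma 1.

(a) We use a Nash-type argument [27]. Let $v$ be a probability vector with $u=\|v\|^2\ge2/m$. Its largest entry is at least $u$, and fewer than $2/u\le m$ entries exceed $u/2$. So, within its current subnet, a path of at most $2/u$ links joins the largest entry to an entry at most $u/2$.

On every such link, $(W^\top W)_{ij}\ge\omega^2$. By Cauchy–Schwarz,
$$\|v\|^2-\|Wv\|^2=\sum_{i<j}(W^\top W)_{ij}(v_i-v_j)^2\ge\omega^2u^3/8.$$
Thus $u^{-2}$ grows by at least $\omega^2/4$ per slot while $u\ge2/m$, and $u$ never increases. We may therefore replace (14) by
$$\|P'\mathbf e_i\|^2\le\max\{2/m,\ 2/(\omega\sqrt{Kr})\}.$$
With $r\ge512\chi$, the factor in (15) is at most $\lambda$. The same argument applies to the transposes.

(b) Here $M$ is block diagonal. Apply (14) and (15) to block $s$, whose sampling rate is $h_s/m_s\ge p$. The resulting factor is at most $e^{-Kqr}/(rp)+1/(rh_s)\le\lambda$. ∎

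## Appendix C: Proofs of the Lower Bounds

We use the chain function of [23] and the noisy oracle of [24]. Noisy convex chains appear in [25], and splitting a chain by parity goes back to [26]. In this appendix, $r$ denotes a window length unrelated to Algorithm 1.

### A. Hard Functions

The *level* of a vector is the index of its last nonzero coordinate, with level $0$ for the zero vector. The level of a party is the largest level it has seen.

**Non-convex chain.** On $\mathbb R^D$, let
$$H_1(x)=-\Psi(1)\Phi(x_1)+\sum_{j=2}^D\big[\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)\big].$$
Here $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. The function $\Psi(t)$ equals $\exp(1-(2t-1)^{-2})$ for $t>1/2$ and zero otherwise. By [24, Lemma 2]:

- $H_1$ is $152$-smooth, $H_1(0)-\inf H_1\le12D$, and $\|\nabla H_1\|_\infty\le23$.
- The level of $\nabla H_1(x)$ exceeds that of $x$ by at most one.
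- If $x$ has level below $D$, then $\|\nabla H_1(x)\|>1$.

**Convex chain.** Let $\psi(t)=t^2/2$ for $|t|\le1$ and $\psi(t)=|t|-1/2$ otherwise. On $\mathbb R^{2D}$, put $t_j=x_j-x_{j+1}$ with $x_{2D+1}=0$, and
$$H_2(x)=\sum_{j=1}^{2D}\big(\psi(t_j)-t_j\big)+\frac{\|x\|^2}{32D^2}.$$
This function is $5$-smooth and $1/(16D^2)$-strongly convex. Each summand is at least $-1/2$, with equality at $t_j=1$. The point with all $t_j=1$ has squared norm at most $8D^3$. Hence
$$\|x^\star\|^2\le8D^3,\qquad -D\le\min H_2\le-3D/4,\qquad H_2(0)=0.$$
At a point of level below $D$, we have $H_2\ge-D/2$, so the gap is at least $D/4$. At a point of level $j$, the gradient has level at most $j+1$, and its coordinate $j+1$ has magnitude at most one.

**Noisy oracle.** At a query of level $j$, multiply gradient coordinate $j+1$, if it exists, by $\xi/\theta$. Here $\xi$ is a fresh Bernoulli$(\theta)$ variable attached to the client-slot pair. This oracle is unbiased. Its variance is at most $529/\theta$ for $H_1$ and $1/\theta$ for $H_2$. Call a pair with $\xi=1$ a *success*.

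### B. Progress Lemma

Let $b=Kq/p$ and $\chi_0=\max\{1/(pm),\ \ln(1+b)/(Kq)\}$. We consider two settings on network (7).

**Setting (a).** The server is as in Theorem 4. Take $\eta\in(0,1/4]$, $S\ge1/\eta$ and $r=\lceil\eta\chi_0\rceil$. All clients hold the same chain, with the noisy oracle and $\theta=1/(2\sqrt\eta\,nKr)\le1$.

**Setting (b).** The hypotheses of Theorem 5 hold, and $r=\lceil\ln(1+b)/(8Kq)\rceil$. Clients in $\lfloor S/2\rfloor$ subnets hold the odd-numbered terms of $H_1$, and the others hold the even-numbered terms. Each part is multiplied by a factor of at most three so that $f=H_1$. Gradients are exact.

**Lemma 4.** *In either setting, let $T\ge\chi$ and $D=\lceil18T/r\rceil$. Then $D\le19T/r$, and the output has level below $D$ with probability at least $1/2$.*

*Proof.* In both settings $r\le\chi\le T$, which gives the bound on $D$. Divide the run into at most $T/r+2\le3T/r$ windows of at most $r$ rounds, with the free exchange at a boundary. We show that the top level among all parties rises by at most three per window in expectation. Markov's inequality then proves the claim.

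Call a client *touched* if a time-ordered D2D path reaches it from a client contacted earlier in the window. The set reachable from one client never leaves its subnet. In each slot, it at most doubles with probability $2q$ and is otherwise unchanged. At most $r-1$ contact rounds precede any slot of the window. So the expected number of touched clients is at most $\alpha n$, where
$$\alpha=(r-1)\,p\,\min\{m,\ e^{2Kq(r-1)}\}.\tag{18}$$
The same bound holds conditionally on the history up to any slot, if only later contacts are counted.

**Setting (a).** We first check that $\alpha\le\eta$. This is immediate if $\chi_0=1/(pm)$ or $q=0$. Otherwise,
$$\alpha\le\eta\,\frac{\ln(1+b)}b(1+b)^{2\eta}\le\eta,$$
because $\ln(1+b)\le b/\sqrt{1+b}$.

A *causal sequence* is a sequence of successes in the window such that information from each can reach the next before its query. A query can raise its client's level only by one, and only at a success. Tracing discoveries backward shows that a rise of the top level by $k$ requires a causal sequence of length $k$. Let $C_k$ count these sequences. Then $\mathbb EC_1\le\theta nKr=1/(2\sqrt\eta)$.

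Fix a client-slot pair and condition on the history through that slot's queries. At a later slot, every client that it can influence lies in its subnet or is touched through a later contact. The expected number of such clients is at most $m+\alpha n\le2\eta n$. Each succeeds with a fresh probability $\theta$, and at most $Kr$ slots remain. Summing over the last pair of a sequence gives
$$\mathbb EC_{k+1}\le2\eta n\,\theta Kr\,\mathbb EC_k=\sqrt\eta\,\mathbb EC_k.$$
The expected rise is therefore at most $1+\sum_{k\ge2}\mathbb EC_k\le2$.

**Setting (b).** For $j\ge2$, term $j$ of $H_1$ has zero gradient when $x_{j-1}=0$. So a client can discover only coordinates of its own parity. Without new input from the server, a subnet advances by at most one level.

Let $j$ be the top level at the start of the window. Untouched clients have level at most $j+1$. Every client has level at most one above the larger of $j$ and the server's level. Let $C'$ count the contacts with touched clients in the first $r-1$ rounds. Through these rounds, the server's level is at most $j+1+C'$. The last contact cannot raise the top level, so the rise is at most $2+C'$.

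Each sample is independent of the current touched set. By (18),
$$\mathbb EC'\le(r-1)p\,\alpha n\le\frac{n\ln^2(1+b)}{64b^2}(1+b)^{1/4}\le\frac{n\sqrt{1+b}}{e^2b^2}\le1.$$
Here we used $\ln u\le u/e$ with $u=(1+b)^{1/8}$, and $b\ge n^{2/3}$. ∎

### C. Proof of Theorem 4

Use setting (a), with $D$ as in Lemma 4. Then
$$\frac1{\theta nKT}=\frac{2\sqrt\eta\,r}T\le\frac{38\sqrt\eta}D.$$
Lemma 4 and the properties of the chains give the following values. The last column is the linear speedup term of the bound in question.

| Bound | Instance and parameters | Expected error | Speedup term |
|---|---|---|---|
| (4) | $H_1$: $L=152$, $\Delta=12D$, $\sigma^2=529/\theta$ | $\ge1/2$ | $O(\eta^{1/4})$ |
| (5) | $H_2$: $L=5$, $R^2=8D^3$, $\sigma^2=1/\theta$ | $\ge D/8$ | $O(\eta^{1/4}D)$ |
| (6) | $H_2$: $L=5$, $\kappa=80D^2$, $\Delta=D$, $\sigma^2=1/\theta$ | $\ge D/8$ | $O(\eta^{1/2}D)$ |

Choose $\eta$, depending only on $C$, so that $C$ times the speedup term is at most half the stated error in each row. Put $S_0=1/\eta$. The other term of the guarantee must cover the remaining half. For some $c_1>0$ depending only on $C$, this gives, respectively,
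$$\frac{\chi'D}T\ge c_1,\qquad\frac{\chi'^2D^2}{T^2}\ge c_1,\qquad\exp\Big(-\frac T{\sqrt{80}\,C\chi'D}\Big)\ge c_1.$$
Each inequality implies $\chi'\ge c_2T/D\ge c_2r/19$, with $c_2>0$ depending only on $C$. Finally, $r\ge\max\{1,\eta\chi_0\}\ge\eta\chi/3$. ∎

### D. Proof of Theorem 5

The upper bound follows from Theorem 1, or from returning $x_0$.

For the lower bound, first use setting (b). Terms of equal parity involve disjoint coordinates. The functions $\Psi,\Phi$ and their first two derivatives are bounded. Hence the local losses are $L_0$-smooth for an absolute constant $L_0\ge152$. Replace each $f_i$ by
$$\frac{L_0c^2}L\,f_i\Big(\frac{Lx}{L_0c}\Big),\qquad c^2=\frac{L\Delta}{12L_0D}.\tag{19}$$
The scaled problem satisfies Assumption 1, and its gradient norm exceeds $c$ at every point of level below $D$. Since $pm\ge1$, we have $\chi\le2+8r\le10r$. Lemma 4 now gives an expected error of at least
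$$c^2/2=\Omega(\chi L\Delta/T).$$

It remains to obtain the noise term when $\sigma>0$. This term equals $L\Delta/D_*$, where $D_*=\sqrt{L\Delta nKT}/\sigma$. If $D_*>T$, the preceding bound already dominates it.

Otherwise, give all clients $H_1$ with $D=\lceil D_*\rceil$, scaled as in (19). Use the noisy oracle with $\theta=D/(2nKT)\le1$. Its variance is at most
$$\frac{529c^2}\theta\le\frac{1058}{1824}\cdot\frac{L\Delta nKT}{D^2}\le\sigma^2.$$
The expected total number of successes is $D/2$. So the output has level below $D$ with probability at least $1/2$, and the expected error is
$$\Omega(L\Delta/D)=\Omega(\min\{L\Delta,\ L\Delta/D_*\}).$$
The larger of the two lower bounds has the claimed order. ∎
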